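# A Possibility Result for Thick Housing Markets with Positive Fractional Endowments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz (2015) showed that individual rationality, efficiency and weak strategyproofness are incompatible when houses are owned fractionally. We ask whether they become exactly compatible in large finite markets. Let preferences be strict, let each agent own one unit in total, and let each of the $m$ houses have supply at least $Q$. The three axioms are compatible if every agent owns at least $2^{m-2}/Q$ of every house. Size alone is not enough, since the impossibility holds in every replica of Aziz's market. For boundedly invariant mechanisms, the bound is optimal up to the constant in the exponent when $m$ and $Q$ are large.

*Keywords:* Housing markets, Fractional endowments, Large markets, Strategyproofness. *JEL:* C78, D47

## 1. Introduction

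In the housing market of Shapley and Scarf [9], Top Trading Cycles is the only individually rational, efficient and strategyproof mechanism [7]. Athanassoglou and Sethuraman [1] let agents own fractions of houses and compared allocations by stochastic dominance (SD). In their model, Aziz [2] proved that no mechanism is SD-individually rational, SD-efficient and even weakly SD-strategyproof. His proof uses zeros in the endowment matrix to isolate two agents, each of whom can then dictate the terms of their trade. This suggests asking how thick a market must be for the impossibility to disappear.

The closest positive results are either approximate or concern special endowments. Yu and Zhang [10] introduced the balanced trading algorithms, which are SD-individually rational and SD-efficient. Under regularity conditions, they showed that gains from misreporting tend to zero as the market grows. This does not give weak strategyproofness at any finite size. Without private endowments, the probabilistic serial mechanism is weakly SD-strategyproof [4]. It is lexicographically strategyproof if no agent's demand exceeds any supply [8], and truthful reporting is optimal for a given utility function once supplies are large [6]. Donthu et al. [5] treat deterministic endowments and observe that little is known about other restrictions on endowments.

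We prove three results for strict preferences.

1. For positive endowments, one explicit inequality makes a balanced trading algorithm lexicographically strategyproof, so that all three axioms hold (Theorem 1). The inequality holds in every sufficiently large replica of a positive market. It also holds for all doubly stochastic endowments near equal division.
2. Aziz's impossibility survives every replication of his market (Theorem 2).
3. Among boundedly invariant mechanisms, a class that contains ours, the required thickness is exponential in the number of houses (Theorem 3).

These results also measure how much individual rationality must be given up when endowments have zeros. Suppose that each agent owns one unit and all supplies lie in $[Q,2Q]$, where $m$ is large and $Q\ge m2^m$. The smallest worst-case violation of individual rationality by an SD-efficient, weakly SD-strategyproof and boundedly invariant mechanism is then $2^{\Theta(m)}/Q$.

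## 2. Preliminaries

### 2.1. Model

There is a set $N$ of $n$ agents and a set $H$ of $m\ge2$ houses. Each agent has strict preferences over $H$. Agent $i$ owns $e_{ih}\ge0$ units of house $h$. Her *total* is $w_i=\sum_h e_{ih}>0$, and the *supply* of $h$ is $q_h=\sum_i e_{ih}>0$. As in [2], supplies need not equal one.

A market is *positive* if all $e_{ih}>0$, and has *unit endowments* if all $w_i=1$. Its $k$-fold *replica* has $k$ copies of each agent, with the same endowment but arbitrary preferences.

An *assignment* is a nonnegative matrix $x$ with the same row and column sums as $e$. Row $x_i$ is the *allocation* of $i$, and $x_i(U)=\sum_{h\in U}x_{ih}$. A *mechanism* for a market maps preference profiles to assignments. We write $\mathbf 1_h$ for the unit vector of $h$, and $\|\cdot\|$ for the $\ell_1$ norm.

### 2.2. Properties of allocations and mechanisms

An *upper set* of an agent is an initial segment of her ranking. She *SD-prefers* $x_i$ to $x_i'$ if $x_i(U)\ge x_i'(U)$ for all her upper sets $U$. The preference is strict if also $x_i\ne x_i'$.

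- *SD-efficiency:* no other assignment is SD-preferred by every agent.
- *$\varepsilon$-individual rationality ($\varepsilon$-IR):* $x_i(U)\ge e_i(U)-\varepsilon$ for every agent $i$ and each of her upper sets $U$. The case $\varepsilon=0$ is *SD-IR*.
- *Weak SD-strategyproofness:* no misreport gives an agent an allocation that she strictly SD-prefers.
- *Lexicographic strategyproofness:* if a misreport changes an agent's allocation, she gets less of the best house whose amount changes. This implies weak SD-strategyproofness.
- *Bounded invariance* [3]: if an agent changes her ranking only below $h$, nobody's amount of $h$ changes.

Given an assignment, draw an arc $h\to g$ if some agent holds a positive amount of $h$ and prefers $g$. The assignment is SD-efficient if and only if this graph is acyclic [4]. This holds for arbitrary totals and supplies: a cycle gives an improving trade, and an improvement decomposes into shifts along arcs that form a nonzero circulation.

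### 2.3. Proportional trading

We use the balanced trading algorithm of [10] in which owners give up each house in proportion to their shares. Consider a positive market, and let $s_{jh}=e_{jh}/q_h$. If each agent $j$ points to a house $p(j)$, define the column-stochastic matrix
$$(M_p)_{gh}=\sum_{j:\,p(j)=g}s_{jh}\qquad(g,h\in H).$$
A *sale* for $p$ is a vector $y\ge0$ with $M_py=y$. In this sale, agent $j$ receives $s_j\cdot y$ units of $p(j)$, so exactly $y_g$ units of each house $g$ are handed out.

The rows of $M_p$ are positive for houses that are pointed to, and zero otherwise. By the Perron–Frobenius theorem, the sales for $p$ form a ray, and a nonzero sale is positive exactly on the houses pointed to.

*Proportional trading (PT)* starts with the stock $r=q$. In each round, every agent points to her best house in stock. The largest sale $y\le r$ is carried out, and the stock becomes $r-y$. Each round exhausts a house, so there are at most $m$ rounds.

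**Example 1.** Let $H=\{a,b,c\}$, with preferences $1: b,a,c$; $\;2: a,b,c$; $\;3: a,c,b$. The following endowment $e$ leads to the assignment $x$:
$$e=\frac17\begin{pmatrix}3&2&2\\2&3&2\\2&2&3\end{pmatrix},\qquad x=\frac1{35}\begin{pmatrix}0&27&8\\19&8&8\\16&0&19\end{pmatrix}.$$
The three sales are $(1,\frac35,0)$, $(0,\frac25,\frac15)$ and $(0,0,\frac45)$.

## 3. The results

### 3.1. Compatibility in thick markets

For a positive market, define
$$\lambda=\min_{j,g,h}\frac{s_{jg}}{s_{jh}},\qquad \theta=\max\left\{\frac{e_{ih}}{\sum_{j\in J}e_{jh}}\;:\;h\in H,\ i\in J\subseteq N,\ \sum_{j\in J}w_j>\min_g q_g\right\},$$
and let
$$\kappa=\theta\,(2-\lambda)^{m-2}.$$
Here $\lambda\in(0,1]$ measures how even each agent's shares are. The number $\theta$ bounds one agent's weight in any group whose total exceeds the smallest supply. In Example 1, $\kappa=4/5$.

**Theorem 1.** *In a positive market with strict preferences, PT is SD-IR, SD-efficient and boundedly invariant. Moreover:*

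*(i) If $\kappa<1$, then PT is lexicographically strategyproof, and hence weakly SD-strategyproof.*

*(ii) If an agent's utilities satisfy $|u_g-u_h|\ge\kappa(\max u-\min u)$ for all $g\ne h$, then truthful reporting maximizes her utility $u\cdot x_i$, whatever the others report.*

*Proof.* Agent $j$ receives $s_j\cdot q=w_j$ in total. Until an upper set $U$ is exhausted she receives only houses in $U$, and by then she has received at least $\sum_{h\in U}s_{jh}q_h=e_j(U)$. This gives SD-IR. An arc $h\to g$ implies that $g$ is exhausted before $h$, which gives SD-efficiency. An agent's ranking below $h$ is not consulted while $h$ is in stock, which gives bounded invariance.

For (i) and (ii), we split a misreport into short deviations, each followed by truthful behavior, as in the one-shot deviation principle. Fix an agent $i$ and the reports of the others. Let $X(r)$ be what $i$ receives when she is truthful and PT is run from stock $r$, with the shares $s$ unchanged.

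*Cones on which $X$ is linear.* Let $\sigma=(g_1,\dots,g_k)$ be an ordering of a set $R\subseteq H$, and put $R_\ell=\{g_\ell,\dots,g_k\}$. Let $p_\ell(j)$ be the best house of $j$ in $R_\ell$, using the true ranking for $i$, and write $M_\ell=M_{p_\ell}$. Define the closed convex cone
$$\mathcal C_\sigma=\{y^1+\dots+y^k:\ y^\ell\text{ is a sale for }p_\ell\}.$$
These cones cover all stocks supported on $R$. Indeed, list the houses with zero stock first, and then the others in the order in which the truthful run exhausts them.

Any representation $r=\sum_\ell y^\ell$ of this form satisfies
$$X(r)=\sum_\ell (s_i\cdot y^\ell)\,\mathbf 1_{p_\ell(i)}.\tag{1}$$
To see this, suppose $y^\ell\ne0$. The stock $y^\ell+\dots+y^k$ is supported on $R_\ell$ and is positive on every house $p_\ell(j)$. So agents point according to $p_\ell$ at this stock, and $y^\ell$ is part or all of the next round.

*Decomposing a misreport.* Run PT with a misreport of $i$. During a round with set $R$ of houses in stock, the stock moves along a segment. Cut the segment into finitely many pieces, each contained in one cone $\mathcal C_\sigma$ with $\sigma$ an ordering of $R$.

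Consider a piece from $r$ to $r-y$, where $y\neq0$. Let $b$ be the house that $i$ points to, let $a$ be her true best house in $R$, and let $\gamma=s_i\cdot y>0$. The *effect* of the piece is
$$E=\gamma\mathbf 1_b+X(r-y)-X(r).$$
The effects of all pieces sum to her allocation under the misreport minus her truthful allocation. If $b=a$, then $E=0$.

*Claim. If $b\ne a$, then*
$$E=\gamma(\mathbf 1_b-\mathbf 1_a)+\sum_{\ell<k}t_\ell\,(\mathbf 1_{p_\ell(i)}-\mathbf 1_{p_{\ell+1}(i)}),\tag{2}$$
*where $t_\ell\le\kappa\gamma$ whenever $p_\ell(i)\ne p_{\ell+1}(i)$.*

Write $r=\sum y^\ell$ and $r-y=\sum\tilde y^\ell$ as in the definition of $\mathcal C_\sigma$. Put
$$d^\ell=y+\sum_{\ell'\le\ell}(\tilde y^{\ell'}-y^{\ell'})=\sum_{\ell'>\ell}(y^{\ell'}-\tilde y^{\ell'}),\qquad t_\ell=s_i\cdot d^\ell.$$
Since $t_0=\gamma$, $t_k=0$ and $p_1(i)=a$, equation (2) follows from (1) by summation by parts.

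To bound $t_\ell$, let $z^\ell=d^\ell-M_\ell d^\ell$. Its coordinates sum to zero. Since $d^\ell-d^{\ell-1}$ is fixed by $M_\ell$, we also have $z^\ell=d^{\ell-1}-M_\ell d^{\ell-1}$. The sale $y$ belongs to a pointing that differs from $p_1$ only for $i$. Hence $z^1=\gamma(\mathbf 1_b-\mathbf 1_a)$.

Fix $\ell<k$, and abbreviate $g=g_\ell$, $d=d^\ell$ and $z=z^\ell$. Let $J=\{j:p_\ell(j)=g\}$ and $\bar s=\sum_{j\in J}s_j$, so that $\bar s$ is row $g$ of $M_\ell$. As $d_g=0$, we have $z_g=-\bar s\cdot d$. For $f\ne g$, taking positive parts gives
$$d_f^+\le z_f^++\sum_h(M_\ell)_{fh}\,d_h^+.$$
Sum over $f\ne g$, using $\sum_{f\ne g}(M_\ell)_{fh}=1-\bar s_h$, and do the same with absolute values. This yields
$$\sum_h\bar s_h d_h^+\le\sum_{f\ne g}z_f^+\le\tfrac12\|z\|,\qquad \sum_h\bar s_h|d_h|\le\sum_{f\ne g}|z_f|.\tag{3}$$

Only the agents in $J$ point differently under $p_{\ell+1}$, so
$$z^{\ell+1}=z+\sum_{j\in J}(s_j\cdot d)(\mathbf 1_g-\mathbf 1_{p_{\ell+1}(j)}).$$
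Coordinate $g$ of this vector is zero. Therefore
$$\|z^{\ell+1}\|\le\sum_{f\ne g}|z_f|+\sum_{j\in J}|s_j\cdot d|.$$
If $J\neq\emptyset$, choose weights $\nu_j$ on $J$ that sum to one and are proportional to $\min_h s_{jh}$. The definition of $\lambda$ gives $s_{jh}\ge\lambda\nu_j\bar s_h$ for all $h$. Also,
$$s_j\cdot d=(s_j-\lambda\nu_j\bar s)\cdot d-\lambda\nu_jz_g.$$
By (3), it follows that
$$\sum_{j\in J}|s_j\cdot d|\le(1-\lambda)\sum_{f\ne g}|z_f|+\lambda|z_g|.$$
This is trivial if $J=\emptyset$. Thus $\|z^{\ell+1}\|\le(2-\lambda)\|z^\ell\|$, and
$$\|z^\ell\|\le2\gamma(2-\lambda)^{m-2}\qquad(\ell<k).\tag{4}$$

Now suppose $p_\ell(i)\ne p_{\ell+1}(i)$, that is, $i\in J$. We show that $\sum_{j\in J}w_j>q_g$. Follow the misreport until the stock is $r$, and continue either with $y^1,\dots,y^k$ or with $y,\tilde y^1,\dots,\tilde y^k$. Both histories give each agent $j$ a total of $w_j$. In both, an agent other than $i$ receives $g$ only when it is her best house in a superset of $R_\ell$. So all of $g$ goes to $J$. Agent $i$ receives some $a$ in the first history and some $b$ in the second. One of these houses differs from $g$, which proves the strict inequality.

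Consequently $s_{ih}\le\theta\bar s_h$ for all $h$. By (3) and (4),
$$t_\ell\le\theta\sum_h\bar s_hd_h^+\le\kappa\gamma.$$
This proves the claim.

*Conclusion.* An effect with $b\ne a$ is supported on $R$, where $a$ is the best house of $i$. By (2), its coordinate $a$ is at most $-(1-\kappa)\gamma$. If $\kappa<1$, every nonzero effect is therefore lexicographically negative, and so is any nonempty sum of such effects. This proves (i).

For (ii), the differences $u_{p_\ell(i)}-u_{p_{\ell+1}(i)}$ are nonnegative and sum to at most $\max u-\min u$. Hence
$$u\cdot E\le-\gamma(u_a-u_b)+\kappa\gamma(\max u-\min u)\le0.\qquad\square$$

**Corollary 1.** *PT is SD-IR, SD-efficient and lexicographically strategyproof in each of the following cases.*

*(a) Endowments are unit, all supplies are at least $Q$, and all $e_{ih}\ge2^{m-2}/Q$.*

*(b) The market is a sufficiently large replica of a given positive market.*

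*(c) The matrix $e$ is doubly stochastic, and its largest entry is at most $2^{1/(n-1)}$ times its smallest.*

*Proof.* In (a), each set $J$ in the definition of $\theta$ has more than $Q$ members, so $\theta<2^{-(m-2)}$. In (b), replication leaves $\lambda$ unchanged and sends $\theta$ to zero. In (c), put $\rho=2^{1/(n-1)}$. Each $J$ has at least two members, so $\theta\le\rho/(1+\rho)<\rho/2$. Also $2-\lambda\le2-1/\rho\le\rho$. Hence $\kappa<\rho^{n-1}/2=1$. $\square$

When endowments have zeros, a small redistribution suffices.

**Corollary 2.** *Suppose endowments are unit, all supplies lie in $[Q,2Q]$, and $\varepsilon=m2^{m-1}/Q\le1$. Then some mechanism is $\varepsilon$-IR, SD-efficient, lexicographically strategyproof and boundedly invariant.*

*Proof.* Define
$$e'_{ih}=(1-\varepsilon)e_{ih}+\varepsilon q_h/n.\tag{5}$$
This matrix has the same totals and supplies as $e$. Since $n\le2mQ$, its entries are at least $\varepsilon/(2m)$. SD-IR for $e'$ implies $\varepsilon$-IR for $e$. Run PT on $e'$ and apply Corollary 1(a). $\square$

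Theorem 1 also contains earlier results. If all endowments are proportional to $q$, then $\lambda=1$ and PT is simultaneous eating at speeds $w_i$. The condition $\kappa<1$ becomes $\max_iw_i\le\min_hq_h$. For total supply equal to total demand, this is Theorem 2 of Schulman and Vazirani [8], which includes the weak strategyproofness of probabilistic serial [4]. Part (ii) is a counterpart, for private endowments, of the theorem of Kojima and Manea [6].

### 3.2. Size alone is not enough

The two manipulations in the next proof are those of Aziz [2]. We observe that they work with any number of bystanders.

**Theorem 2.** *Suppose that no owner of house $c$ owns any of house $a$ or house $b$, and that $0<e_{2c}\le\min(e_{1a},e_{1b})$, where $a,b,c$ are distinct. Then no replica of the market has an SD-IR, SD-efficient and weakly SD-strategyproof mechanism.*

The market in [2] satisfies the hypothesis with $(a,b,c)=(h_1,h_2,h_3)$.

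*Proof.* Replication preserves the hypothesis, so it suffices to treat the market itself. Let everyone rank the remaining houses first, in a common order. By SD-IR, those houses are not traded. Below them, agent 1 ranks $c,a,b$ and agent 2 ranks $a,b,c$. The other owners of $c$ rank $c,a,b$, and so keep their endowments. Everyone else is a *bystander* and ranks $a,b,c$. A bystander gets no $c$ and at most her endowment of $b$. Put $\gamma=e_{2c}$.

If agent 2 reports $a,c,b$, nobody can get more $b$ than she owns. So $b$ is not traded, and the bystanders keep their endowments. SD-efficiency then gives agent 2 an amount $\gamma$ of $a$. By weak SD-strategyproofness, she also gets this when truthful. Then $b$ is again not traded, and agent 1 gets $(e_{1a}-\gamma,e_{1b},\gamma)$ of $(a,b,c)$.

If agent 1 instead reports $a,c,b$, then $a$ is not traded and the bystanders keep their endowments. SD-efficiency gives agent 1 the amounts $(e_{1a},e_{1b}-\gamma,\gamma)$, which she strictly SD-prefers. $\square$

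### 3.3. Exponential thickness is necessary under bounded invariance

In the proof of Theorem 1, the disturbance caused by a deviation may nearly double whenever a house runs out. We now build a market in which the axioms force repeated doubling.

**Theorem 3.** *For every sufficiently large $m$ and every integer $Q\ge2^m$, there is a market with $m$ houses, unit endowments and supplies in $[Q,2Q]$ in which no mechanism is SD-efficient, weakly SD-strategyproof, boundedly invariant and $(2^{m/7}/Q)$-IR.*

*Proof.* Put
$$\varepsilon=2^{m/7}/Q,\quad \Delta=2m2^{m/7},\quad L=\lfloor(m-5)/3\rfloor,\quad k=3\lfloor2^L/L\rfloor,\quad G=4^L.$$
Then $\Delta^2=o(k)$ and $k=o(2^L)$. The symbols $\approx$, $\lesssim$ and $\gtrsim$ allow an additive error $O(\Delta)$ with an absolute constant. In particular, a quantity that is $\gtrsim k/3$ is positive.

*The market.* The houses are $a,o,u,v$, the houses $b_0,\dots,b_L$, the houses $c_\ell,d_\ell$ for $0\le\ell<L$, and at most two spare houses. For each house there are $Q$ *idle* agents, who each own one unit of it and always rank it first.

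Let $K_0$ be the list consisting of $v$ and the spare houses, and let $K_{\ell+1}=(K_\ell,b_\ell,d_\ell,c_\ell)$. The remaining, *active* agents are as follows. Each ranks her list first and the unlisted houses afterwards in a fixed order.

| Group | Size | Each member owns | List |
|---|---|---|---|
| $I$ | $k$ | $\frac13$ of $v$, $\frac23$ of $o$ | $v,a,o$ for a subset $S$; $\;a,v,o$ for the rest |
| $A$ | $G$ | $a$ | $b_0,b_L,a$ |
| $B_\ell$, $\ell<L$ | $k$ if $\ell=0$, otherwise $2G$ | $b_\ell$ | $K_\ell,c_\ell,b_\ell$ |
| $C_\ell$, $\ell<L$ | $G$ | $c_\ell$ | $K_\ell,d_\ell,b_{\ell+1},c_\ell$ |
| $D_\ell$, $\ell<L$ | $G$ | $d_\ell$ | $K_\ell,b_\ell,b_{\ell+1},d_\ell$ |
| $B_L$ | $2G$ | $b_L$ | $K_L,u,o,b_L$ |
| $T$ | $G$ | $u$ | $K_L,b_L,u$ for the first $\tau$; $\;K_L,u$ for the rest |

Call this profile $P(S,\tau)$. All supplies lie in $[Q,2Q]$, so $n\varepsilon\le\Delta$.

Suppose a mechanism has the four properties. By $\varepsilon$-IR, the active agents together hold at most $\Delta$ of houses they do not list. Their total holding of any set of houses is also within $\Delta$ of their endowment of it. We use these two facts throughout.

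The groups $B_\ell,C_\ell,D_\ell$ have *level* $\ell$, and $T$ has level $L$. Their members are *relay agents*. To *cut* a list after a house is to keep it up to that house and then append the agent's own house. By bounded invariance, cutting or restoring a group's lists does not change the assignment of the retained houses. Such arguments go back to the characterization of Top Trading Cycles [7].

Fix $S$. In an *$\ell$-profile*, relay agents of level at least $\ell$ may use any lists that start with $K_\ell$ and end with their own house. All other agents report as specified. The profile is *closed* if no relay agent lists $a$ or $o$. The assignment of $K_\ell$ is the same at all $\ell$-profiles, so we can define
$$r_\ell(S)=|B_\ell|-(\text{the amount of }K_\ell\text{ held by }B_\ell).$$

**Step 1.** *We have $r_0(S)\approx(2k+|S|)/3$. At every $0$-profile, $S$ holds $\approx|S|/3$ of $v$. At every closed $0$-profile, $A$ holds $\approx0$ of $b_L$.*

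Let $\mu=(k-|S|)/3$. Consider a closed $0$-profile, possibly with $A$ cut after $b_0$. Group $I$ holds $\approx2k/3$ of $o$, and $S$ holds $\gtrsim|S|/3$ of $v$. So $I$ holds $\lesssim\mu$ of $a$, and $A$ holds $\lesssim\mu$ of houses other than $a$.

Cut $A$ after $b_0$ and all relay agents after $K_0$. Then $A$ holds some $a$ and $B_0$ holds some $b_0$, giving arcs $a\to b_0\to v$. By SD-efficiency, $I\setminus S$ holds no $v$. This persists when the relay agents change to their lists in any closed $0$-profile. There $I\setminus S$ holds $\gtrsim\mu$ of $a$ by $\varepsilon$-IR, so $A$ holds $\gtrsim\mu$ of $b_0$. The last bound persists when $A$ is restored.

Hence, at every closed $0$-profile, $A$ holds $\approx\mu$ of $b_0$ and $\approx0$ of $b_L$. When all relay agents are cut after $K_0$, it follows that $B_0$ holds $\approx\mu$ of $K_0$, and thus $\approx\mu$ of $v$. This gives the other two statements.

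**Step 2.** Fix $\ell\le L$. Call the relay agents of level at least $\ell$, and the houses they own, *late*.

*At every $\ell$-profile, the late agents outside $B_\ell$ hold $\approx0$ of $K_\ell$. At every closed $\ell$-profile, the active agents who are not late hold $\approx|B_\ell|-r_\ell$ of $b_\ell$ and $\approx0$ of the other late houses.*

Cut all late agents after $K_\ell$. A late house other than $b_\ell$ is then listed only by its owners, except that $A$ lists $b_L$. By Step 1, these owners keep their houses up to a total error $O(\Delta)$. This proves the first statement.

The active agents who are not late own the entire active supply of $K_\ell\cup\{a,o\}$. At a closed $\ell$-profile, late agents hold $\approx|B_\ell|-r_\ell$ of these houses. So the other active agents hold that amount of late houses, up to $O(\Delta)$. They list no late house but $b_\ell$, again except for $A$ and $b_L$. Step 1 completes the proof.

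At closed $\ell$-profiles we may therefore count the late agents' holdings of late houses as if $B_\ell$ had size $r_\ell$ and $b_\ell$ had supply $r_\ell$. The other late groups and their houses keep their sizes from the table. The error is $O(\Delta)$, uniformly in $\ell$.

**Step 3.** *If $\ell<L$ and $k/2\le r_\ell\le G/2$, then $r_{\ell+1}\approx2r_\ell$.*

Drop the index $\ell$, and write $B'=B_{\ell+1}$ and $b'=b_{\ell+1}$. Let $P^*$ be the $(\ell+1)$-profile in which all relay agents of level above $\ell$ are cut after $K_{\ell+1}$. Those outside $B'$ keep their houses up to $O(\Delta)$, here and in the variants below, so we may ignore them. After $K_\ell$, the remaining lists are
$$B:\ c,b\qquad C:\ d,b',c\qquad D:\ b,b',d\qquad B':\ b,d,c,b'.$$
All profiles in this step are closed $\ell$-profiles. We first show that, whether or not $B'$ is cut after $d$,
$$B\text{ holds}\gtrsim r\text{ of }c,\qquad C\text{ holds}\gtrsim r\text{ of }d,\qquad D\text{ holds}\gtrsim r\text{ of }b.\tag{6}$$
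By counting, the third bound implies the first. The first implies the second if $C$ is cut after $d$. The second implies the third if $D$ is cut after $b$.

- Suppose both $C$ and $D$ are cut. Group $D$ holds $\lesssim r$ of $b$, hence $\gtrsim G-r$ of $d$. So $C$ holds $\gtrsim G-r$ of $c$. The arcs $c\to d\to b$ force $B$ to hold no $b$. This gives the first bound, and hence all three.
- If only $D$ is cut, the second bound persists by bounded invariance and implies the third.
- If only $C$ is cut, the third bound persists and implies the first and second.
- If neither is cut, bounded invariance transfers the third bound from the second case and the second bound from the third case. The first bound follows.

This proves (6). Hence $B'$ holds $\lesssim2G-2r$ of $\{b,c,d\}$, so it holds some $b'$.

Suppose $B'$ is cut after $d$. Of the four groups, only $B$ and $C$ list $c$. So $C$ holds $\gtrsim G-r$ of $c$, and by (6) it holds $\approx r$ of $d$. The arc $b'\to d$ forces $D$ to hold no $d$. Thus $B'$ holds $\approx G-r$ of $d$, and by bounded invariance it also does so at $P^*$.

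At $P^*$, the arc $b'\to c$ forces $C$ to hold no $c$. So $B'$ holds $\approx G-r$ of $c$. It holds $\approx0$ of $b$ and of $K_\ell$. Therefore $r_{\ell+1}\approx2G-2(G-r)=2r$, which completes the step.

Steps 1 and 3 give, by induction on $\ell$,
$$r_\ell(S)=2^\ell\left(\frac{2k+|S|}{3}+O(\Delta)\right)\qquad(0\le\ell\le L).\tag{7}$$
The constant is absolute because the errors form a geometric series. For large $m$, (7) also keeps $r_\ell$ in $[k/2,G/2]$.

**Step 4.** *At $P(S,\tau)$ the following hold.*

*(a) If $\tau\ge r_L(S)+k$, only $O(\Delta)$ members of $I$ hold at least $\frac12$ of $a$.*

*(b) If $\tau\le r_L(S)-k$, the members of $S$ hold nothing but $v$ and $a$.*

For (a), cut $B_L$ after $u$ to obtain a closed $L$-profile. By Step 2, one of the first $\tau$ members of $T$ holds some $u$, giving the arc $u\to b_L$. So $B_L$ holds no $b_L$, and holds $\approx r_L$ of $u$. When its list is restored, it therefore holds $\approx0$ of $o$, and $I$ holds $\approx2k/3$ of $o$. No member of $I$ holds more than $\frac23+\varepsilon$ of $o$. Hence only $O(\Delta)$ members hold at most $\frac12$ of $o$.

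For (b), Step 2 shows that the last $G-\tau$ members of $T$ keep $\approx G-\tau$ of $u$. So $B_L$ holds $\lesssim\tau+2k/3$ of $\{u,o\}$, and must hold some $b_L$. Also $A$ holds some $a$, since only $I$ and $A$ list it. There are thus arcs from $a$ to $b_L$, and from $b_L$ to every house outside $\{a,b_L\}$. By SD-efficiency, nobody holds a house that she ranks below $a$.

**Step 5.** *The contradiction.*

Put $\tau(S)=\lceil r_L(S)\rceil+k\le G$. For $i\in I\setminus S$, call $(S,i)$ *exceptional* if $i$ holds at least $\frac12$ of $a$ at $P(S,\tau(S))$, or at least $\frac12$ of $v$ at the $0$-profiles for $S\cup\{i\}$.

For each $S$, only $O(\Delta)$ agents satisfy the first condition, by Step 4(a). For each set $S'=S\cup\{i\}$, only $O(\Delta)$ of its members satisfy the second. Indeed, each holds at least $\frac13-\varepsilon$ of $v$, and together they hold $\approx|S'|/3$.

If $(S,i)$ is not exceptional, then
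$$r_L(S\cup\{i\})-r_L(S)<3k.\tag{8}$$
Otherwise, let $i$ report $v,a,o$ at $P(S,\tau(S))$. By Step 4(b), she then holds only $v$ and $a$, and so holds more than $\frac12$ of $a$. When truthful she holds less than $\frac12$ of $a$. Her true list is $a,v,o$, so this is a strict SD-improvement.

Now add the members of $I$ to $S$ in uniformly random order, and consider the $k/3$ additions that take $|S|$ from $k/3$ to $2k/3$. Given the set before such an addition, the added agent is uniform among at least $k/3$ agents. The same is true given the set after it. So each addition is exceptional with probability $O(\Delta/k)$, and some order has only $O(\Delta)$ exceptional additions.

By (7), each exceptional addition increases $r_L$ by $O(2^L\Delta)$. By (8), the total increase along this order is at most
$$k^2+O(2^L\Delta^2)=o(2^Lk).$$
But by (7) the total increase is $2^L(k/9+O(\Delta))$. This is a contradiction for large $m$. $\square$

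**Corollary 3.** *For every sufficiently large $m$ and every integer $Q\ge2^m$, there is a market with $m$ houses, unit endowments, supplies in $[Q,2Q]$ and all $e_{ih}\ge2^{m/8}/Q$ that has no SD-IR, SD-efficient, weakly SD-strategyproof and boundedly invariant mechanism.*

*Proof.* Apply (5) to the market of Theorem 3, with $\varepsilon=2^{m/7}/Q$. The new entries are at least $\varepsilon/(2m)\ge2^{m/8}/Q$. SD-IR for the new endowment implies $\varepsilon$-IR for the old one. $\square$

Thus, for boundedly invariant mechanisms, Corollaries 1(a) and 2 have the right dependence on $Q$, and the right dependence on $m$ up to the constant in the exponent. We do not know whether a mechanism that violates bounded invariance can replace the exponential factor by a polynomial.

## References

[1] Athanassoglou, S., Sethuraman, J., 2011. House allocation with fractional endowments. International Journal of Game Theory 40, 481–513.

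[2] Aziz, H., 2015. An impossibility result for housing markets with fractional endowments. arXiv:1509.03915.

[3] Bogomolnaia, A., Heo, E. J., 2012. Probabilistic assignment of objects: Characterizing the serial rule. Journal of Economic Theory 147, 2072–2082.

[4] Bogomolnaia, A., Moulin, H., 2001. A new solution to the random assignment problem. Journal of Economic Theory 100, 295–328.

[5] Donthu, S. P., Roy, S., Sadhukhan, S., Sreedurga, G., 2025. A characterization of strategy-proof probabilistic assignment rules. arXiv:2511.04142.

[6] Kojima, F., Manea, M., 2010. Incentives in the probabilistic serial mechanism. Journal of Economic Theory 145, 106–123.

[7] Ma, J., 1994. Strategy-proofness and the strict core in a market with indivisibilities. International Journal of Game Theory 23, 75–83.

[8] Schulman, L. J., Vazirani, V. V., 2012. Allocation of divisible goods under lexicographic preferences. arXiv:1206.4366.

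[9] Shapley, L. S., Scarf, H., 1974. On cores and indivisibility. Journal of Mathematical Economics 1, 23–37.

[10] Yu, J., Zhang, J., 2021. Efficient and fair trading algorithms in market design environments. arXiv:2005.06878.
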